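# The Price of Adaptive Corruption: Weight Regeneration and the Exponent 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblivious adversary corrupts a distribution before a sample is drawn, whereas an adaptive adversary corrupts the sample after seeing it. Blanc and Valiant showed that an $n$-sample algorithm robust to the first becomes robust to the second when it is run on a random subsample of $m=O(n^4\log^2 d)$ points, where $d$ bounds the number of possible corruptions of one point. We determine the optimal size for pointwise constraints, such as $W_\infty$ balls, and for arbitrary transport budgets when the oblivious budget is larger by any fixed factor. At fixed accuracy, the answer in both cases is $\Theta(n^{5/2}\log^2 d)$. The exponent $5/2$ remains necessary for algorithms that do not subsample. As a consequence, the number of sampled variables needed to preserve the value of a dense constraint satisfaction problem of arity $n$ and alphabet size $d$ is also $\Theta(n^{5/2}\log^2 d)$. The proof keeps the candidate support of the attack fixed and repeatedly regenerates its transport weights.

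## 1 Introduction

A robustness guarantee depends both on what the adversary may do and on when it acts. Let $P$ be the clean distribution, and let $\mathcal B_R(P)$ be the set of distributions reachable from $P$ at expected transport cost at most $R$. Let $f(x_1,\ldots,x_n)\in[0,1]$ be the probability that an algorithm fails on a given input. Its failure probability against an oblivious adversary is

$$
\mathrm{Obl}_R(f,P)=\sup_{Q\in\mathcal B_R(P)}\mathbb E_{Q^n}[f]. \tag{1}
$$

An adaptive adversary sees $S\sim P^m$ and replaces it by a sample $S'$ at average cost at most one. If the algorithm receives a random $n$-point subsample $\Phi_n(S')$, its failure probability is

$$
\mathrm{Ada}_m(f,P)=\mathbb E_S\Big[\max_{S'}\ \mathbb E f(\Phi_n(S'))\Big]. \tag{2}
$$

We ask how large $m$ must be for (1) to control (2). Section 2 gives the precise model.

**Adaptive and oblivious adversaries.** Blanc et al. (2022) conjectured that a polynomially larger sample suffices, and proved this for additive contamination. Canonne et al. (2023) found an $\widetilde\Omega(n^{4/3})$ separation in Gaussian mean testing. The closest work to ours is that of Blanc and Valiant (2025). They prove that $m=O(n^4\log^2 d/\varepsilon^4)$ makes (1), with $R=1$, and (2) agree to within $\varepsilon$. They also give an $\widetilde\Omega(n^2)$ lower bound for a task under subtractive contamination, and an $\widetilde\Omega(n\log d)$ lower bound for subsampling. These results leave the exponent open. For binary hypothesis testing, Vallinayagam et al. (2026) compare the two adversaries after rescaling the contamination rate by a factor close to one. We allow the same kind of rescaling for shared budgets. Pointwise constraints need none.

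**Subsampling constraint satisfaction problems.** Estimating the value of a dense instance from a random subinstance goes back to Goldreich et al. (1998) and Alon et al. (2003). For fixed arity and alphabet, $O(\varepsilon^{-2})$ variables suffice (Bei and Wu, 2026); see also Bender and Krauthgamer (2026) for Max-Cut. Bernasconi et al. (2026) prove a subsampling theorem for large arity. We obtain matching upper and lower bounds in the arity and the alphabet size.

**Distributional attacks.** Le et al. (2025) split a Wasserstein attack into two stages. One finds a finite candidate support for each data point, and the other distributes the mass of that point among its candidates. They use this split to strengthen attacks on a fixed classifier. A similar split appears when we transfer an attack from a sample to the population. The candidates are never changed. We revise only the fractional weights, until their source marginal is $P$.

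**Conditioning and information.** Conditioning on a few observations to reduce correlation is known as pinning (Montanari, 2008; Raghavendra and Tan, 2012). Blanc and Valiant use this idea to simulate an adaptive adversary by a random oblivious one. Their conditioning makes all $n$ observations nearly independent. Ours has to decouple only the small amount of mass that is being moved, which is the source of the saving. We also use the information bound on selection bias (Russo and Zou, 2016; Xu and Raginsky, 2017), paired samples as in Steinke and Zakynthinou (2020), and the Poisson entropy inequality of Wu (2000). The second logarithm in our lower bound comes from the row-fingerprint protocol for the index problem (Aaronson, 2006; Chakrabarti et al., 2009).

**Contributions.**

- Theorem 1 shows that $m=O(n^{5/2}\log^2 d/\varepsilon^3)$ suffices for every pointwise constraint. The same dependence on $n$ and $d$ holds for every transport cost if the oblivious budget is $1+\tau$, for any fixed $\tau>0$.
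- Theorem 2 gives a matching $\Omega(n^{5/2}\log^2 d)$ lower bound for subsampling. It also gives a testing problem on which every algorithm needs this many adaptively corrupted points, up to a factor $\log n$.
- Corollary 3 determines, at fixed accuracy, the optimal dependence on arity and alphabet size for subsampling dense constraint satisfaction problems.

**Organization.** Section 2 fixes the model, and Section 3 states the results. Section 4 describes weight regeneration, and Section 5 records what remains open. All proofs are in Appendix A.

## 2 Notation

Let $[m]=\{1,\ldots,m\}$, let $\Delta_d$ be the probability simplex on $[d]$, and let $|\cdot|$ be the Euclidean norm. Logarithms without a subscript have base $e$. We write $\mathrm{TV}$, $\mathrm{KL}$ and $I$ for total variation distance, relative entropy and mutual information. For a random distribution $Q$, the mixture of its $n$-fold products is $\mathbb E Q^n$. The law of a Poisson process with intensity $\Lambda$ is $\mathrm{Poi}(\Lambda)$. For $x,y\ge0$, put
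$$
D(x\|y)=x\log(x/y)-x+y\ge0,\qquad D(0\|0)=0 .
$$

**Costs and candidates.** We use the model of Blanc and Valiant (2025) on a finite domain $\mathcal X$. No bound depends on $|\mathcal X|$. A cost is a function $\rho:\mathcal X^2\to[0,\infty]$ with $\rho(x,x)=0$. The candidates of $x$ are the points $y$ with $\rho(x,y)<\infty$. The cost has degree at most $d$ if every point has at most $d$ candidates, and we assume $d\ge2$. Let $\rho_{\max}$ be the largest finite value of $\rho$. We call the cost *pointwise* if $\rho_{\max}=0$.

**Oblivious corruption.** The ball $\mathcal B_R(P)$ consists of the laws of $Y$ over all pairs $(X,Y)$ with $X\sim P$ and $\mathbb E\rho(X,Y)\le R$. For a pointwise cost it does not depend on the finite budget $R$, and we drop the subscript.

**Adaptive corruption.** An adaptive strategy is a random sample $S'=(X'_i)_{i\le m}$, jointly distributed with $S=(X_i)_{i\le m}\sim P^m$, such that $\frac1m\sum_i\rho(X_i,X'_i)\le1$ almost surely. For $n\le m$, the subsample $\Phi_n(S')$ lists the entries at $n$ uniformly random distinct positions, in random order.

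## 3 The Sample Cost of Adaptivity

### 3.1 Subsampling at exponent 5/2

The first theorem simulates an adaptive strategy by a random oblivious corruption. The same simulation works for every algorithm.

**Theorem 1 (Oblivious simulation).** *There is an absolute constant $C$ with the following property. Let $\rho$ have degree at most $d$, let $n\ge1$ and $\varepsilon,\tau\in(0,1]$, and set*
$$
\bar\rho=\min\{\rho_{\max},\,4n/\varepsilon\},\qquad n'=n+\Big\lceil\frac{64\bar\rho}{\varepsilon\tau^2}\Big\rceil .
$$
*Suppose that $m\ge C(n')^{5/2}\log^2 d/\varepsilon^3$. Then, for every $P$ and every adaptive strategy $S'$, there is a random $Q\in\mathcal B_{1+\tau}(P)$ such that*
$$
\mathrm{TV}\big(\mathrm{law}(\Phi_n(S')),\ \mathbb E Q^n\big)\le\varepsilon .
$$
*In particular, $\mathrm{Ada}_m(f,P)\le \mathrm{Obl}_{1+\tau}(f,P)+\varepsilon$ for every $f:\mathcal X^n\to[0,1]$.*

Appendix A.4 gives the proof. For a pointwise cost, $n'=n$ and $\tau$ plays no role. In that case an adaptive adversary can also apply any oblivious corruption independently to each point. Hence
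$$
0\le \mathrm{Ada}_m(f,P)-\mathrm{Obl}(f,P)\le\varepsilon
\qquad\text{whenever } m\ge Cn^{5/2}\log^2 d/\varepsilon^3. \tag{3}
$$

**Example (Models covered by Theorem 1).**

1. **$W_\infty$ perturbations.** Set $\rho(x,y)=0$ when $\|x-y\|\le r_0$, and $\rho(x,y)=\infty$ otherwise. Then (3) holds with the same radius for both adversaries.
2. **Additive contamination.** Blanc and Valiant encode Huber's model by a placeholder that can be replaced freely. This cost is pointwise, so (3) applies.
3. **$W_p$ perturbations.** Set $\rho(x,y)=(\|x-y\|/r_0)^p$. The oblivious radius is $(1+\tau)^{1/p}r_0$, and $n'=O(n/(\varepsilon\tau)^2)$ regardless of the diameter of $\mathcal X$.
4. **Strong contamination, deletions and label noise.** At rate $\eta$, each permitted change costs $1/\eta$. If $n\ge1/(\eta\varepsilon)$, the choice $\tau=(\eta\varepsilon n)^{-1/2}$ gives $n'\le65n$. The oblivious rate is then only $\eta+\sqrt{\eta/(\varepsilon n)}$.

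### 3.2 The exponent cannot be lowered

Our lower bounds use pointwise costs, so they hold for every value of $\tau$.

**Theorem 2 (Lower bounds).** *There are absolute constants $c_0>0$ and $n_0$ such that the following hold for every $n\ge n_0$.*

*(a) For every $d\ge2$, there are a pointwise cost of degree at most $d$, a distribution $P_0$ and a function $f:\mathcal X^n\to\{0,1\}$ such that*
$$
\mathrm{Obl}(f,P_0)\le\tfrac1{10},\qquad \mathrm{Ada}_m(f,P_0)\ge\tfrac9{10}
\quad\text{for all } n\le m\le c_0n^{5/2}\log^2 d .
$$
*The cost is a $W_\infty$ constraint for the norm $\|\cdot\|_\infty$ on a finite set.*

*(b) For every $3\le d\le2^n$, there are a pointwise cost of degree at most $d$ and a problem of testing a distribution $P_0$ against a finite family $\{P_\Theta\}$ with two properties. Some test on $n$ points has error at most $1/10$ under every oblivious corruption. Every randomized test on $m\le c_0n^{5/2}\log^2 d/\log n$ points has worst-case error at least $9/20$ under adaptive corruption.*

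Appendix A.5 gives the proof. Together with Theorem 1, part (a) shows that the worst-case sample size for subsampling is $\Theta(n^{5/2}\log^2 d)$ for fixed $\varepsilon<4/5$, fixed $\tau>0$ and $n\ge n_0$.

To see where the exponent comes from, divide the domain into $n^{3/2}$ blocks and give each point a random bit. The adaptive adversary labels every point with the majority bit of its block. If $m\ll n^{5/2}$, these labels predict the bits with advantage well above $n^{-1/2}$, which $n$ observations can detect. An oblivious adversary can match this advantage only by labeling a comparable fraction of points inconsistently within their blocks. The $n$ observations contain about $\sqrt n$ pairs from a common block, and these pairs expose the inconsistency.

### 3.3 Constraint satisfaction problems of large arity

A dense instance with $N$ variables, alphabet $[d]$ and arity $n$ is a function $f:([N]\times[d])^n\to[0,1]$. Its value is
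$$
\mathrm{opt}=\max_{\omega:[N]\to[d]}\mathbb E f\big((x_1,\omega(x_1)),\ldots,(x_n,\omega(x_n))\big),
$$
where the $x_j$ are independent and uniform. For a sample $S$ of $m$ independent uniform variables, define $\mathrm{opt}(S)$ in the same way with $(x_1,\ldots,x_n)=\Phi_n(S)$.

**Corollary 3 (Optimal dependence on arity).** *There is an absolute constant $C$ such that, for $n\le m\le N$,*
$$
\mathbb E\,|\mathrm{opt}(S)-\mathrm{opt}|\le C\big(n^{5/2}\log^2 d/m\big)^{1/3}.
$$
*If $n_0\le n\le m\le c_0n^{5/2}\log^2 d$, some instance with $N\ge m$ has $\mathrm{opt}\le1/10$ and $\mathbb E\,\mathrm{opt}(S)\ge9/10$.*

Appendix A.6 gives the proof.

## 4 Weight Regeneration

### 4.1 Fixing the support

Index the candidates of each point by $a\in[d]$. A *weighted attack on $m$ points* consists of $S\sim P^m$ and vectors $\kappa_1,\ldots,\kappa_m\in\Delta_d$, which may depend on all of $S$ and on additional randomness. Its transport plan is the random distribution
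$$
\Gamma=\frac1m\sum_{i=1}^m\delta_{X_i}\otimes\kappa_i\quad\text{on }\mathcal X\times[d].
$$
An oblivious plan has the form $(P\otimes K)(x,a)=P(x)K(a\mid x)$ for a kernel $K$. The two kinds of plan differ only in their source marginal.

**Proposition 4 (Transfer of weights).** *There is an absolute constant $C_0$ such that, for all $n,m\ge1$ and every weighted attack on $m$ points, some random kernel $K$ satisfies*
$$
\mathrm{TV}\big(\mathbb E\Gamma^n,\ \mathbb E(P\otimes K)^n\big)\le C_0\big(n^{5/2}\log^2 d/m\big)^{1/3}.
$$

The proof, in Appendix A.3, repeatedly transfers the attack to a sample twice as large. Viewed inside the doubled sample, the attack puts relative mass $2$ on half of the points and $0$ on the others. We must bring all of these masses to $1$.

### 4.2 Halving the imbalance

Let $V=[m]\times\{-1,1\}$, with uniform distribution $\mu$. A *state* is a random pair $\theta=(u,\kappa)$, where $u\in[-1,1]^m$ and $\kappa$ is a kernel from $V$ to $[d]$. It defines
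$$
q(i,s)=1+su_i,\qquad \Lambda_\theta(v,a)=\mu(v)\,q(v)\,\kappa(a\mid v).
$$
Note that $\Lambda_\theta$ is always a probability distribution. The state is *$\delta$-balanced* if
$$
\mathbb E e^{\langle\lambda,u\rangle}\le e^{|\lambda|^2/2}\quad\text{for all }\lambda\in\mathbb R^m,
\qquad\text{and}\qquad \mathbb E|u|^2\le m\delta^2. \tag{4}
$$
Fix $t\ge1$, and write $\Pi(\theta)=\mathbb E\,\mathrm{Poi}(t\Lambda_\theta)$ and $L=\log(d+1)>1$.

**Lemma 5 (Halving).** *For every $\delta$-balanced state $\theta$ with $0<\delta\le1$, there is a $(\delta/2)$-balanced state $\theta'$ such that*
$$
\mathrm{TV}\big(\Pi(\theta),\Pi(\theta')\big)\le\frac{20\,tL}{\sqrt{m\delta}} .
$$

Appendix A.2 gives the proof. We reveal some observations and replace $q$ by its conditional mean. Mass above this level is removed, and each deficit is filled using the conditional average label distribution of the removed mass. Only $O(t\delta)$ observations are affected on average, so little conditioning is needed to hide the exchange.

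Once $\delta$ is small, we set $u=0$ at a cost of $\sqrt t\,\delta$ in total variation. Balancing this against the error in Lemma 5 gives the rate $(t^{5/2}L^2/m)^{1/3}$.

## 5 Conclusion

At fixed accuracy, subsampling removes adaptivity at sample size $\Theta(n^{5/2}\log^2 d)$, both for pointwise constraints and for transport budgets with fixed slack. No other algorithm achieves a smaller exponent in general.

We do not claim that the dependence on $\varepsilon$ or $\tau$ is optimal, and a factor $\log n$ separates our bounds for unrestricted algorithms. Theorem 1 also does not cover a shared budget with $\tau=0$, because weight regeneration need not preserve the cost of each realized plan.

## Appendix A Proofs of Main Results

### A.1 Two information inequalities

**Lemma 6.** *If $u$ satisfies the first condition in (4), then $\mathbb E\big|\mathbb E[u\mid W]\big|^2\le2I(u;W)$ for every random element $W$.*

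*Proof.* The Donsker–Varadhan inequality gives, for every $\lambda$,
$$
\langle\lambda,\mathbb E[u\mid W]\rangle\le \mathrm{KL}\big(\mathrm{law}(u\mid W)\,\|\,\mathrm{law}(u)\big)+|\lambda|^2/2 .
$$
Take $\lambda=\mathbb E[u\mid W]$ and average over $W$. ∎

We use the following inequality of Wu (2000). If $\pi=\mathrm{Poi}(\Lambda)$ for a finite measure $\Lambda$, and $F>0$ is $\pi$-integrable, then
$$
\mathbb E_\pi[F\log F]-\mathbb E_\pi F\,\log\mathbb E_\pi F
\le\mathbb E_{\zeta\sim\pi}\int D\big(F(\zeta+\delta_z)\,\|\,F(\zeta)\big)\,\Lambda(dz). \tag{5}
$$
It extends to $F\ge0$. Indeed, $D$ is jointly convex and homogeneous, so $D(x+c\|y+c)\le D(x\|y)$. Apply (5) to $F+c$ and use Fatou's lemma as $c\downarrow0$.

**Lemma 7.** *Let $\nu$ be a finite measure on a standard Borel space, and let $\sigma$ be a jointly measurable random function with values in $[0,1]$. Given $\sigma$, let $N\sim\mathrm{Poi}(\sigma\nu)$. Put $\bar\sigma=\mathbb E\sigma$ and $\hat\sigma=\mathbb E[\sigma\mid N]$. For a fixed measurable set $R$, obtain $N^\circ$ from $N$ by replacing its points in $R$ with an independent draw from $\mathrm{Poi}(\mathbf 1_R\bar\sigma\nu)$. Then*
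$$
\mathrm{KL}\big(\mathrm{law}(N)\,\|\,\mathrm{law}(N^\circ)\big)\le\mathbb E\int_R D(\hat\sigma\|\bar\sigma)\,d\nu .
$$

*Proof.* Almost surely, $\sigma$ vanishes $\nu$-almost everywhere on $\{\bar\sigma=0\}$, so we may discard that set. Let $\pi=\mathrm{Poi}(\mathbf 1_R\bar\sigma\nu)$. Given $\sigma$, the restriction $N|_R$ is independent of $N|_{R^c}$ and has $\pi$-density
$$
F_\sigma(\zeta)=\exp\Big(\int_R(\bar\sigma-\sigma)\,d\nu\Big)\prod_{z\in\zeta}\frac{\sigma(z)}{\bar\sigma(z)} .
$$
Given only $N|_{R^c}$, its density is therefore $F(\zeta)=\mathbb E[F_\sigma(\zeta)\mid N|_{R^c}]$.

If $F(\zeta)=0$, then $F(\zeta+\delta_z)=0$. Otherwise, Bayes' formula gives
$$
F(\zeta+\delta_z)/F(\zeta)=\hat\sigma(z)/\bar\sigma(z),
$$
where $\hat\sigma$ is evaluated at $N|_R=\zeta$. By (5) and the homogeneity of $D$,
$$
\mathbb E_\pi[F\log F]\le\mathbb E_\pi\Big[F\int_R D(\hat\sigma\|\bar\sigma)\,d\nu\Big].
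$$
Average over $N|_{R^c}$ and apply the chain rule for relative entropy. ∎

### A.2 Proof of Lemma 5

*Setup.* On $V\times[0,2]\times\{0,1,\ldots,d\}$, let $\nu$ be $t$ times the product of $\mu$, Lebesgue measure and counting measure. We call the second coordinate the height and the third the mark. Define
$$
\sigma(v,\ell,a)=
\begin{cases}
\mathbf 1\{\ell\le q(v)\}\,\kappa(a\mid v),&a\ge1,\\
\mathbf 1\{\ell>q(v)\},&a=0 .
\end{cases}
$$
Thus $\sum_a\sigma(v,\ell,a)=1$. Given $\theta$, let $N_1,N_2,\ldots$ be independent with law $\mathrm{Poi}(\sigma\nu)$. Let $\mathcal F_k$ be generated by $N_1,\ldots,N_k$. Write $\sigma_k$, $q_k$ and $u^{(k)}$ for the conditional expectations of $\sigma$, $q$ and $u$ given $\mathcal F_k$, computed from a regular conditional law of $\theta$. Set
$$
J=\Big\lceil\frac{m\delta^2}{16tL}\Big\rceil .
$$

**Part 1: For $0\le k<J$, the vector $u^{(k)}$ satisfies (4) with $\delta/2$.**
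The first condition follows from Jensen's inequality. For the second, the locations $(v,\ell)$ in each $N_j$ form a Poisson process of total mean $2t$ whose law does not depend on $\theta$. Each mark has entropy at most $L$. Hence $I(\theta;N_1,\ldots,N_k)\le2tkL$. Lemma 6 gives
$$
\mathbb E|u^{(k)}|^2\le4tkL\le m\delta^2/4 .
$$

**Part 2: An entropy bound on the exchanged region.**
Define the $\mathcal F_k$-measurable regions
$$
A_k=\{a\ge1,\ \ell\le q_k(v)\},\qquad
B_k=\{a\ge1,\ \ell>q_k(v)\},\qquad
H_k=\{a=0,\ \ell\le q_k(v)\}.
$$
They carry the retained mass, the excess and the deficit, respectively. Put
$$
R_k=B_k\cup H_k,\qquad E_k=\mathbb E\int_{R_k}D(\sigma_{k+1}\|\sigma_k)\,d\nu .
$$
We claim that
$$
\sum_{k=0}^{J-1}E_k\le12\,t\delta L. \tag{6}
$$

Fix $z=(v,\ell,a)$. Let $T$ be the first $k<J$ with $z\in R_k$, and set $T=J$ if there is none. This is a stopping time. Let $\varphi(x)=x\log x$. Since $\sigma_k(z)$ is a martingale in $[0,1]$,
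$$
\mathbb E\big[D(\sigma_{k+1}(z)\|\sigma_k(z))\mid\mathcal F_k\big]
=\mathbb E\big[\varphi(\sigma_{k+1}(z))\mid\mathcal F_k\big]-\varphi(\sigma_k(z)).
$$
Using $\mathbf 1\{z\in R_k\}\le\mathbf 1\{T\le k\}$ and telescoping, we obtain
$$
\begin{aligned}
\sum_{k<J}\mathbb E\big[\mathbf 1\{z\in R_k\}D(\sigma_{k+1}(z)\|\sigma_k(z))\big]
&\le\mathbb E\big[\mathbf 1\{T<J\}\big(\varphi(\sigma_J(z))-\varphi(\sigma_T(z))\big)\big]\\
&\le-\mathbb E\,\varphi\big(\mathbf 1\{T<J\}\sigma_T(z)\big)\\
&\le-\varphi(w(z)).
\end{aligned} \tag{7}
$$
The last two steps use $\varphi\le0$ on $[0,1]$ and Jensen's inequality, with
$$
w(z)=\mathbb E[\mathbf 1\{T<J\}\sigma_T(z)]=\mathbb E[\mathbf 1\{T<J\}\sigma(z)] .
$$

If $T<J$ and $\sigma(z)>0$, then $\ell$ lies between $q(v)$ and $q_T(v)$. In that case $|\ell-1|\le Y(v)$, where $Y(v)$ is the largest absolute value attained by the martingale
$$
q_0(v)-1,\ \ldots,\ q_{J-1}(v)-1,\ q(v)-1 .
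$$
We have $\sum_v\mu(v)\,\mathbb E(q(v)-1)^2=\mathbb E|u|^2/m\le\delta^2$. Since $\sum_a\sigma=1$, Doob's maximal inequality gives
$$
\bar w(\ell):=\sum_{v,a}\mu(v)w(v,\ell,a)
\le\sum_v\mu(v)\Pr\big(Y(v)\ge|\ell-1|\big)
\le g(\ell):=\min\Big\{1,\frac{\delta^2}{(\ell-1)^2}\Big\}.
$$
By Jensen's inequality over $(v,a)$, and because $x\mapsto x(L+1-\log x)$ increases on $[0,1]$,
$$
-\sum_{v,a}\mu(v)\varphi(w(v,\ell,a))
\le\bar w(\ell)\log\frac{d+1}{\bar w(\ell)}
\le g(\ell)\big(L+1-\log g(\ell)\big).
$$
Direct integration gives $\int_{\mathbb R}g=4\delta$ and $\int_{\mathbb R}g\log(1/g)=4\delta$. Integrating (7) against $\nu$ therefore yields $\sum_kE_k\le4t\delta(L+2)$, which proves (6).

We may now fix a deterministic $k<J$ with
$$
E_k\le\frac{12t\delta L}{J}\le\frac{192\,t^2L^2}{m\delta}. \tag{8}
$$

**Part 3: The new weights.**
Define the expected excess and deficit by
$$
\beta(v,a)=\mathbb E\big[(q(v)-q_k(v))_+\,\kappa(a\mid v)\mid\mathcal F_k\big],\qquad
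\gamma(v)=\mathbb E\big[(q_k(v)-q(v))_+\mid\mathcal F_k\big].
$$
Since $\mathbb E[q-q_k\mid\mathcal F_k]=0$, we have $\sum_{a\ge1}\beta(v,a)=\gamma(v)$. Hence there is an $\mathcal F_k$-measurable kernel $\bar\kappa$ with $\gamma(v)\bar\kappa(a\mid v)=\beta(v,a)$.

Let $\theta'=(u^{(k)},\kappa')$, where
$$
q_k(v)\kappa'(a\mid v)=\min\{q(v),q_k(v)\}\,\kappa(a\mid v)+(q_k(v)-q(v))_+\,\bar\kappa(a\mid v). \tag{9}
$$
The right side sums over $a$ to $q_k(v)$, so this defines a kernel, chosen arbitrarily where $q_k(v)=0$. By Part 1, $\theta'$ is $(\delta/2)$-balanced.

**Part 4: The exchange is hard to detect.**
Consider two operations on $N_{k+1}$, both determined by $\mathcal F_k$.

1. Keep the points in $A_k\cup B_k$ and forget their heights.
2. Keep the points in $A_k\cup H_k$, give each point in $H_k$ an independent new mark from $\bar\kappa(\cdot\mid v)$, and forget the heights.

Given $\theta$ and $\mathcal F_k$, the first output has law $\mathrm{Poi}(t\Lambda_\theta)$. By (9), the second has law $\mathrm{Poi}(t\Lambda_{\theta'})$. Their unconditional laws are thus $\Pi(\theta)$ and $\Pi(\theta')$.

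Now condition only on $\mathcal F_k$, and form $N^\circ$ from $N_{k+1}$ as in Lemma 7, with $R=R_k$. Here $\bar\sigma=\sigma_k$ and $\hat\sigma=\sigma_{k+1}$. Applied to $N^\circ$, each operation returns the points from $A_k$ together with an independent Poisson process. That process has intensity $t\mu\beta$ in the first case and $t\mu\gamma\bar\kappa=t\mu\beta$ in the second. The two outputs therefore have the same conditional law.

The triangle inequality, Pinsker's inequality, Lemma 7 and Jensen's inequality now give
$$
\mathrm{TV}(\Pi(\theta),\Pi(\theta'))\le2\sqrt{E_k/2}.
$$
By (8), this is at most $20tL/\sqrt{m\delta}$. ∎

### A.3 Proof of Proposition 4

Set $t=2n$ and $\alpha_m=(t^{5/2}L^2/m)^{1/3}$.

**Part 1: Removing the imbalance.**
We show that every $1$-balanced state $\theta$ admits a state $\theta^*$ with $u=0$ and
$$
\mathrm{TV}(\Pi(\theta),\Pi(\theta^*))\le71\alpha_m. \tag{10}
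$$
We may assume $\alpha_m\le1$. Choose an integer $r\ge0$ with $\alpha_m/(2\sqrt t)<2^{-r}\le\alpha_m/\sqrt t$. Applying Lemma 5 $r$ times costs at most
$$
\frac{20tL}{\sqrt m}\sum_{j=0}^{r-1}2^{j/2}\le\frac{49\,tL\,2^{r/2}}{\sqrt m}\le70\alpha_m .
$$
In the resulting $2^{-r}$-balanced state, keep $\kappa$ and set $u=0$. Given the state, the relative entropy between the two Poisson laws is
$$
t\sum_v\mu(v)D(q(v)\|1)\le t|u|^2/m,
$$
because $D(x\|1)\le(x-1)^2$. By Pinsker's and Jensen's inequalities, this last step costs at most $\sqrt t\,2^{-r}\le\alpha_m$. This proves (10).

**Part 2: Doubling the sample.**
Take a weighted attack $(X_i,\kappa_i)_{i\le m}$. Independently draw $(\tilde X_i)_{i\le m}\sim P^m$ and uniform signs $\xi\in\{-1,1\}^m$. Put
$$
X_{(i,\xi_i)}=X_i,\qquad X_{(i,-\xi_i)}=\tilde X_i,\qquad \kappa(\cdot\mid(i,s))=\kappa_i .
$$
The sample $S^+=(X_v)_{v\in V}$ has law $P^{2m}$ and is independent of $\xi$. Given $S^+$, the state $\theta=(\xi,\kappa)$ is therefore $1$-balanced. The map $(v,a)\mapsto(X_v,a)$ sends $\Lambda_\theta$ to $\Gamma$.

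Apply (10) for each value of $S^+$. The kernel of $\theta^*$, together with $S^+$, is a weighted attack on $2m$ points. Its plan $\Gamma^+$ satisfies
$$
\mathrm{TV}\big(\mathbb E\,\mathrm{Poi}(t\Gamma),\mathbb E\,\mathrm{Poi}(t\Gamma^+)\big)\le71\alpha_m .
$$

**Part 3: Reaching the population.**
Any number of doublings costs at most $71\alpha_m\sum_{j\ge0}2^{-j/3}\le355\alpha_m$. The final plan can be written as $\hat P\otimes K$, where $\hat P$ is the empirical distribution of the final sample and $K$ is a random kernel.

Since $\mathcal X$ is finite, enough doublings make $t\,\mathbb E\,\mathrm{TV}(\hat P,P)\le\alpha_m$. Replacing $\hat P$ by $P$ then gives
$$
\mathrm{TV}\big(\mathbb E\,\mathrm{Poi}(t\Gamma),\mathbb E\,\mathrm{Poi}(tP\otimes K)\big)\le356\alpha_m. \tag{11}
$$

**Part 4: Returning to $n$ observations.**
Let $\epsilon_j=\mathrm{TV}(\mathbb E\Gamma^j,\mathbb E(P\otimes K)^j)$, which is nondecreasing in $j$. Both plans have total mass one, so the number $Z$ of Poisson points has mean $2n$ and is independent of the plan. By exchangeability, the left side of (11) equals $\mathbb E\epsilon_Z$.

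Cantelli's inequality gives $\Pr(Z<n)\le2n/(2n+(n+1)^2)\le1/3$. Hence $\epsilon_n\le534\alpha_m$. Since $L\le2\log d$, the proposition follows. ∎

### A.4 Proof of Theorem 1

First undo every move of cost greater than $\bar\rho$. There is no such move if $\bar\rho=\rho_{\max}$. Otherwise there are at most $\varepsilon m/(4n)$ of them. The law of the subsample thus changes by at most $\varepsilon/4$. Sampling with replacement changes it by at most a further $n^2/(2m)\le\varepsilon/4$.

List the candidates of $x$ with cost at most $\bar\rho$ as $y_1(x),\ldots,y_d(x)$, allowing repetitions. The modified strategy is a weighted attack. Its plan $\Gamma$ always gives the function $c(x,a)=\rho(x,y_a(x))$ mean at most one. For $C$ large enough, Proposition 4 provides a random kernel $K$ with
$$
\mathrm{TV}\big(\mathbb E\Gamma^{n'},\mathbb E(P\otimes K)^{n'}\big)\le\varepsilon/8. \tag{12}
$$

Call $K$ *expensive* if $\mathbb E_{P\otimes K}c>1+\tau$. Let $U$ be the event that the average of $c$ over the $n'$ observations exceeds $1+\tau/2$. A variable in $[0,\bar\rho]$ with mean $b$ has variance at most $\bar\rho b$. Chebyshev's inequality therefore gives
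$$
\Gamma^{n'}(U)\le\frac{4\bar\rho}{n'\tau^2}\le\frac\varepsilon{16}.
$$
The function $b/(b-1-\tau/2)^2$ decreases for $b\ge1+\tau$. For an expensive $K$, it follows that
$$
(P\otimes K)^{n'}(U^c)\le\frac{8\bar\rho}{n'\tau^2}\le\frac12 .
$$
Combining these two bounds with (12), we find that $K$ is expensive with probability at most $2(\varepsilon/8+\varepsilon/16)=3\varepsilon/8$.

Set $Q=P$ if $K$ is expensive. Otherwise let $Q$ be the image of $P\otimes K$ under $(x,a)\mapsto y_a(x)$. Then $Q\in\mathcal B_{1+\tau}(P)$ always. Restricting (12) to $n$ observations, the total error is at most $\varepsilon/4+\varepsilon/4+\varepsilon/8+3\varepsilon/8=\varepsilon$. ∎

### A.5 Proof of Theorem 2

*Setup.* Let $h=\lfloor\log_2d\rfloor$, $G=\lceil n^{3/2}\rceil$ and $M=Gh^2$. Then $n^{5/2}\log^2 d\le4nM$. A *cell* is a triple $k=(g,i,j)\in[G]\times[h]^2$, and $g$ is its *block*. There are two kinds of *sites*:

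- *entries* $(k,b)$, where $k$ is a cell and $b\in\mathbb F_2$;
- *probes* $(g,r)$, where $g$ is a block and $r\in\mathbb F_2^h$.

A point of $\mathcal X$ is a site together with a label $a\in\mathbb F_2^h$. Changing the label is free, and changing the site has infinite cost. The degree is $2^h\le d$. If we number the sites and embed site $l$ with label $a$ as $(3l,a)\in\mathbb R^{1+h}$, this is the $\|\cdot\|_\infty$ constraint of radius one.

Under $P_0$, the site is a uniform entry or a uniform probe, each with probability $1/2$, and the label is zero.

An entry $((g,i,j),b)$ with label $a$ has *score* $1$ if $a_j=b$, and score $-1$ otherwise. Probes have score zero. This entry *conflicts* with a probe $(g,r)$ of the same block with label $a'$ if $\langle a,r\rangle\ne a'_i$ in $\mathbb F_2$. Let $f=1$ exactly when the $n$ points contain no conflict and have total score at least $1500\sqrt n$.

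An array $\Theta\in\mathbb F_2^M$ consists of one $h\times h$ matrix $\Theta^g$ for each block. The *$\Theta$-labeling* gives each entry in cell $(g,i,j)$ the $i$th row of $\Theta^g$, and gives the probe $(g,r)$ the label $\Theta^gr$. It has no conflicts, and an entry $(k,b)$ scores $1$ exactly when $b=\Theta_k$.

**Part 1: $\mathrm{Obl}(f,P_0)\le1/10$.**
Fix $Q\in\mathcal B(P_0)$, and let $\beta$ be its mean score. If $\beta<1000/\sqrt n$, Chebyshev's inequality gives $\mathbb E_{Q^n}f\le500^{-2}$. Assume from now on that $\beta\ge1000/\sqrt n$.

Choose a uniform cell $k=(g,i,j)$. Given $k$, draw labels $a^0,a^1$ independently from the conditional label laws of $Q$ at $(k,0)$ and $(k,1)$. Then
$$
\beta=\tfrac12\big(\Pr(a^1_j=1)-\Pr(a^0_j=1)\big)\le\tfrac12\Pr(a^0\ne a^1).
$$
Draw also a labeled probe of block $g$ from $Q$. Its vector $r$ is uniform. If $a^0\ne a^1$, then $\langle a^0,r\rangle\ne\langle a^1,r\rangle$ with probability $1/2$, and in that case the probe conflicts with one of the two entries.

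A random entry and a random probe of the same block therefore conflict with probability at least $\frac14\Pr(a^0\ne a^1)\ge\beta/2$. Two independent draws from $Q$ form such a pair with probability $1/(2G)$. So they conflict with probability $p\ge\beta/(4G)$.

Let $T$ count the conflicting pairs among $n$ draws. Then
$$
\mathbb ET=\tbinom n2p\ge\sqrt n\,\beta/32>30 .
$$
Each block has mass $1/G$, so two pairs sharing one index both conflict with probability at most $p/G$. Disjoint pairs are independent. Since $n\le G$,
$$
\operatorname{Var}T\le\mathbb ET+n(n-1)(n-2)p/G\le3\,\mathbb ET .
$$
Thus $\Pr(T=0)\le3/\mathbb ET\le1/10$.

**Part 2: $\mathrm{Ada}_m(f,P_0)\ge9/10$.**
Given the sample, let $\Theta_k$ be a majority bit of cell $k$, and apply the $\Theta$-labeling. There are no conflicts. The total score is $A=\sum_k|D_k|$, where $D_k$ is the number of ones minus the number of zeros in cell $k$.

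With $v=m/(2M)$, we have $\mathbb ED_k^2=v$ and $\mathbb ED_k^4\le v+3v^2$. Hölder's inequality gives
$$
\mathbb E|D_k|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\frac12\min\{v,\sqrt v\}.
$$
Since $m\le4c_0nM$, a small enough $c_0$ and a large enough $n_0$ ensure
$$
\frac{\mathbb EA}{m}\ge\min\Big\{\frac14,\sqrt{\frac M{8m}}\Big\}\ge\frac{2000}{\sqrt n}.
$$
Changing one observation changes $A$ by at most two, so $\operatorname{Var}A\le2m$ by the Efron–Stein inequality. The score of the subsample thus has mean at least $2000\sqrt n$ and variance at most $n+(n/m)^2\operatorname{Var}A\le3n$. Chebyshev's inequality completes the proof of (a).

**Part 3: The testing problem.**
Add to $\mathcal X$ a starred copy $z^*$ of every point $z$. For an entry $z$, let $z^+$ be the same labeled entry with its bit chosen to make the score $1$. For a probe, let $z^+=z$. The candidates of $z^*$ are $z^*$, $z$ and $z^+$, all at cost zero. Unstarred points keep their previous candidates. The degree is at most $\max\{2^h,3\}\le d$.

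Let $\gamma=4000/\sqrt n$. To draw from $P_\Theta$, draw a site as under $P_0$. If it is an entry in cell $k$, reset its bit to equal $\Theta_k$ with probability $(1+\gamma)/2$, and to differ from $\Theta_k$ otherwise. Then apply the $\Theta$-labeling and add a star.

The test ignores stars and chooses the family $\{P_\Theta\}$ when $f=1$. Part 1 bounds its error under oblivious corruptions of $P_0$. Every oblivious corruption of $P_\Theta$ is free of conflicts and has mean score at least $\gamma/2=2000/\sqrt n$. Chebyshev's inequality bounds the error in that case by $500^{-2}$.

**Part 4: Adaptive corruption makes the hypotheses nearly identical.**
We construct the samples for both hypotheses together. Draw $\Theta$ uniformly. Independently, draw $m$ sites as under $P_0$, leaving the bits of the entries unspecified.

Consider a cell $k$ that received $v$ positions. Let
$$
Y'\sim\mathrm{Bin}\big(v,\tfrac{1+\gamma}2\big),\qquad Z\sim\mathrm{Bin}\big(v,\tfrac12\big),\qquad Y=\max\{Z,v-Z\}.
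$$
Call the cell *good* if $2Y'-v\le(\log2)/\gamma$. Set $Y''=Y'$ if it is good, and $Y''=0$ otherwise. The likelihood ratio of $Y'$ to $Z$ at $y$ is
$$
(1+\gamma)^y(1-\gamma)^{v-y}\le e^{\gamma(2y-v)},
$$
which is at most two at good values. For $y>v/2$, it follows that $\Pr(Y''\ge y)\le2\Pr(Z\ge y)=\Pr(Y\ge y)$. For $y\le v/2$, we have $\Pr(Y\ge y)=1$. We can therefore couple $Y$ and $Y'$ so that $Y\ge Y'$ whenever the cell is good. Do this independently across cells and independently of $\Theta$.

Order the positions of each cell uniformly at random. Define two $\Theta$-labeled samples:

- In the starred sample $S_1$, exactly the first $Y'$ bits of cell $k$ equal $\Theta_k$.
- In the unstarred sample $S'$, exactly the first $Y$ bits of cell $k$ equal $\Theta_k$.

Given $\Theta$, the sample $S_1$ has law $P_\Theta^m$. If all cells are good, then $S'$ is a permitted corruption of $S_1$.

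On the other hand, since $\Theta_k$ is uniform, the number of ones that $S'$ has in cell $k$ is $Y$ or $v-Y$ with equal probability. This number has law $\mathrm{Bin}(v,1/2)$, and the ones occupy uniformly random positions. So the bits of $S'$ are independent and uniform. Resetting the labels of $S'$ to zero therefore gives a sample with law $P_0^m$, and $S'$ is always a permitted corruption of it.

It remains to bound the probability of a bad cell. Unconditionally, $2Y'-v$ is a sum of $m$ independent variables in $\{-1,0,1\}$. Each is nonzero with probability $1/(2M)$ and has mean $\gamma/(2M)$. Let $w=2\log_2(10M)$ and $\lambda=\gamma w$. Since $d\le2^n$, we have $w=O(\log n)$, and so $\gamma\le\lambda\le1$ for $n\ge n_0$. Then $\cosh\lambda-1+\gamma\sinh\lambda\le3\lambda^2$, and Chernoff's bound gives
$$
\Pr(\text{cell $k$ is bad})\le\exp\Big(-w\log2+\frac{3m\gamma^2w^2}{2M}\Big)\le2^{-w/2}=\frac1{10M}.
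$$
The second inequality holds for $m\le4c_0nM/\log n$ when $c_0$ is small enough.

All cells are thus good with probability at least $9/10$. Under $P_0$, let the adversary output $S'$. Under $P_\Theta$, let it output $S'$ when all cells are good, and $S_1$ otherwise. For any test, the error under $P_0$ plus the average error under $P_\Theta$ is at least $9/10$. This proves (b). ∎

### A.6 Proof of Corollary 3

Let $\alpha=(n^{5/2}\log^2 d/m)^{1/3}$. We may assume $\alpha\le1$. Let $P$ be uniform on $[N]$. An optimal assignment for $S$ defines a weighted attack, so Proposition 4 gives
$$
\mathbb E\,\mathrm{opt}(S)\le\frac{n^2}{2m}+C_0\alpha+\sup_K\mathbb E_{(P\otimes K)^n}f .
$$
Given $K$, draw the values $\omega(x)\sim K(\cdot\mid x)$ independently over $x\in[N]$. This reproduces $(P\otimes K)^n$ unless a variable repeats. Hence the supremum is at most $\mathrm{opt}+n^2/(2N)$.

In the other direction, the value on $S$ of a fixed optimal assignment is a U-statistic of order $n$ with mean $\mathrm{opt}$. Its kernel takes values in $[0,1]$, so its variance is at most $n/(4m)$ (Hoeffding, 1948). Consequently,
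$$
\mathbb E|\mathrm{opt}(S)-\mathrm{opt}|
=\mathbb E[\mathrm{opt}(S)-\mathrm{opt}]+2\,\mathbb E(\mathrm{opt}-\mathrm{opt}(S))_+
\le C_0\alpha+\frac{n^2}m+\sqrt{\frac nm}=O(\alpha).
$$

For the lower bound, use the function $f$ of Appendix A.5, identifying any surplus alphabet symbols with the zero label. Replace each site by a number of variables proportional to its probability, with at least $m$ variables in total. Every assignment induces a label kernel on sites, so Part 1 of that proof gives $\mathrm{opt}\le1/10$. Every $\Theta$-labeling is an assignment, so Part 2 gives $\mathbb E\,\mathrm{opt}(S)\ge9/10$. ∎

## References

S. Aaronson. QMA/qpoly ⊆ PSPACE/poly: De-Merlinizing quantum protocols. *CCC*, 2006.

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 2003.

X. Bei and W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

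I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, and G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.

G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.

A. Chakrabarti, G. Cormode, and A. McGregor. Annotations in data streams. *ICALP*, 2009.

O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

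B. C. Le, T. V. Dao, B. T. Nguyen, and H. T. M. Chu. Wasserstein robust classification error: Surrogate loss misalignment and distributional attacks. arXiv:2510.10000, 2025.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

S. Vallinayagam, A. Pensia, and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.

L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields*, 118:427–438, 2000.

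A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
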